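# $\mathcal L_1$ Adaptive Control with Rapidly Switched Reference Models: Bounds Without Dwell Time and Limits of Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating a reference model online turns an adaptive control problem into a switched one. The available $\mathcal L_1$ guarantee for this problem assumes Lyapunov and dwell-time conditions on an auxiliary reference system. This paper replaces those conditions by exponential stability of the desired dynamics. The plant is linear with matched uncertainties, the active mode is known, and the state is sampled exactly with a small period $T_s$. First, for switching at sampling instants, a bank of filters keeps the state and input within $O(T_s)$ of a provably stable reference system, uniformly in the dwell time and in the predictor re-initialization errors. Second, for unsynchronized switching with dwell time $\tau\le1$, a bounded control law follows the desired state with error $O(\min\{T_s/\sqrt\tau,\sqrt{T_s}\})$. Finally, lower bounds are proved for all deterministic causal sampled-data controllers, under disturbances bounded only in magnitude. If the desired dynamics are stable under arbitrary switching and $T_s\le\tau\le1$, the optimal worst-case error has exact order $T_s/\sqrt\tau$ for every convex family of input matrices whose ranges are not all equal. For families on a smooth curve along which the range moves, covering numbers give the exact order.

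## I. Introduction

When a vehicle model is identified in flight, each update changes the dynamics that the controller is asked to reproduce. Frequent updates make early use of the data, but they leave the controller little time to recover between switches. It is therefore important to know how tracking accuracy depends on the update rate and on the sampling period.

$\mathcal L_1$ adaptive control ($\mathcal L_1$AC) combines fast estimation with a low-pass filter and provides transient bounds [3]. Snyder, Zhao and Hovakimyan extended it to switched reference models [1, 2]. Theorem 1 of [1], the closest result to ours, bounds the state and input errors relative to a non-adaptive reference system. Besides stability of the desired dynamics, it requires quadratic Lyapunov functions and a dwell time for the reference system, switching at sampling instants, and small re-initialization errors. Its constants diverge as the dwell time tends to zero, and it does not bound the distance to the desired dynamics. Related $\mathcal L_1$ results allow unmatched nonlinear uncertainties, but concern rate-bounded parameter-varying models [4] or a fixed nominal model [5].

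Model reference adaptive controllers give asymptotic guarantees for switched plants with constant unknown parameters in each mode [6, 7]. Integral sliding mode control [8] has been extended to switched systems using continuous measurements and dwell-time or average-dwell-time conditions [9, 10]. We are not aware of a result that determines the accuracy attainable from samples when the input directions switch rapidly.

**Statement of Contributions.** We keep the plant, predictor and adaptive law of [1] and modify the control law. Assuming exponentially stable desired dynamics and small $T_s$, we obtain

1. a linear law, for switching at sampling instants, whose reference system is proved stable and whose $O(T_s)$ state and input bounds do not depend on the dwell time or the re-initialization errors (Lemma 3 and Theorem 1);
2. a bounded law that needs no synchronization and follows the *desired* state within $O(\min\{T_s/\sqrt\tau,\sqrt{T_s}\})$ for dwell time $\tau\le1$ (Theorem 2); and
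3. lower bounds for all deterministic causal sampled-data controllers (Theorem 3). They match the upper bounds for convex families and nondegenerate one-parameter families of input matrices, when the desired dynamics are stable under arbitrary switching and the disturbance set is a neighborhood of zero (Corollary 1).

The modification is necessary: under the same hypotheses, the law of [1] can be unstable for every filter and every $T_s$ (Proposition 1).

Several ingredients have precedents. Filter states are stored mode by mode in [7], and integration of the matched mismatch underlies [8]. Square-root bounds for saturated robust feedback go back to [11]. Nearest-point feedback of an accumulated error is used in approachability [12] and error diffusion [13]. Comparing two indistinguishable disturbances is a standard lower-bound device; see, e.g., [14]. Our lower bound adds a potential function that makes these one-step losses accumulate across switches.

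Section II presents the controllers and their analysis, Section III the lower bound, and Section IV the comparison with [1].

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the norm on $\mathbb R^m$ fixed in Assumption 1. The same symbols denote induced norms. A subscript $t$ on a norm denotes the supremum over $[0,t]$. The identity matrix is $\mathbb I$, and $B^\dagger$ is the pseudo-inverse of $B$.

## II. $\mathcal L_1$ adaptive control for rapidly switched linear systems

### A. Problem formulation

Let $\{(A_i,B_i,k_i):i\in\mathcal I\}$ be a known, possibly infinite, family of models. Let $\sigma:[0,\infty)\to\mathcal I$ be right-continuous and piecewise constant, with switching instants $0=t_0<t_1<\cdots$ that have no finite accumulation point. The plant and the desired dynamics are

$$\dot x=A_\sigma x+B_\sigma\big(\omega(t)u+\theta^\top(t)x+d(t)\big),\qquad x(0)=x_0,\tag{1}$$

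$$\dot x_{\rm id}=A_\sigma x_{\rm id}+B_\sigma r_k,\qquad r_k\triangleq k_\sigma r,\qquad x_{\rm id}(0)=x_0.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $r$ is a bounded piecewise-continuous command. The unknown signals $\omega,\theta,d$ are measurable, with values in known sets $\Omega,\Theta,\Delta$. The controller knows $\sigma(t)$ at time $t$ and receives the samples $x(jT_s)$.

**Assumption 1.** Each $B_i$ has full column rank, and $A_i,B_i,B_i^\dagger,k_i$ are uniformly bounded. The sets $\Omega,\Theta,\Delta$ are bounded and contain $\mathbb I,0,0$, respectively. There are a norm $|\cdot|$ on $\mathbb R^m$ and constants $\gamma,h>0$ such that

$$|\mathbb I-h\omega|\le1-\gamma h\qquad\forall\omega\in\Omega.\tag{3}$$

**Assumption 2.** The transition matrix of $A_\sigma$ satisfies $\|\Phi(t,s)\|\le Me^{-\alpha(t-s)}$ for $t\ge s\ge0$, where $M,\alpha>0$.

*Remark 1.* These follow from Assumptions 1 and 2 of [1]. There, $\Omega$ is a compact convex set of strictly diagonally dominant matrices containing $\mathbb I$, so all diagonal entries are positive. Condition (3) then holds for small $h$, in the $\infty$-norm for row dominance and in the $1$-norm for column dominance. The Lyapunov and dwell-time conditions imposed on (2) in [1] imply Assumption 2 by the standard argument [15, Chapter 3].

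The next assumption is used only for the first of our two control laws.

**Assumption 3.** Every $t_i$ is a multiple of $T_s$.

Fix constants with $\|A_i\|\le a$, $\|B_iv\|\le b|v|$ and $|\theta^\top x|\le D_\theta\|x\|$. Throughout this section, $aT_s\le1/4$. By Assumption 2, we can also fix $D>0$ such that

$$|\theta^\top x_{\rm id}(t)|+|d|+|r_k(t)|\le D\qquad\forall t\ge0,\ \theta\in\Theta,\ d\in\Delta.$$

The letters $c,C$ denote positive constants that depend only on the data in Assumption 1 and on $M,\alpha$. They may change from line to line. We measure the switching rate by

$$n_\sigma\triangleq\sup_{t\ge0}\#\{i:t\le t_i<t+1\}\in[1,\infty].$$

A dwell time $\tau$ gives $n_\sigma\le1+1/\tau$. An average dwell time gives the same bound up to the chatter constant.

Finally, define

$$\chi\triangleq(\omega-\mathbb I)u+\theta^\top x+d,\qquad\mu\triangleq u+\chi-r_k,\qquad e\triangleq x-x_{\rm id}.$$

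The tracking error then satisfies

$$\dot e=A_\sigma e+B_\sigma\mu,\qquad e(0)=0.\tag{4}$$

### B. Control architecture

**State predictor:** With prediction error $\tilde x\triangleq\hat x-x$, the predictor is

$$\dot{\hat x}=A_\sigma\hat x+B_\sigma u+\hat\eta.\tag{5}$$

It may be re-initialized at sampling instants. Let $\nu$ bound $\|\tilde x\|$ at $t=0$ and just after each re-initialization.

**Adaptive law:** For $t\in[jT_s,(j+1)T_s)$,

$$\hat\eta(t)=-W_{\sigma(jT_s)}^{-1}\tilde x(jT_s),\qquad W_i\triangleq\int_0^{T_s}e^{-A_is}ds.\tag{6}$$

This is the law of [1], whose matched estimate is $\hat\eta_1=B_\sigma^\dagger\hat\eta$. Since $\|W_i/T_s-\mathbb I\|\le\frac12aT_se^{aT_s}$, a Neumann series gives

$$T_sW_i^{-1}=\mathbb I+R_i,\qquad\|R_i\|\le aT_s.\tag{7}$$

The input in [1] is obtained by passing $u+\hat\eta_1-r_k$ through one filter $-D_0(s)/s$, with $D_0$ proper. We consider two alternatives.

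**Filter-bank control law:** Partition $\mathcal I$ into $N$ groups. Assign to group $\ell$ a matrix $\bar B_\ell\in\{B_i\}$, and let $\delta\ge0$ satisfy $\|B_i-\bar B_\ell\|\le\delta$ whenever $i$ is in group $\ell$. Let $\ell(t)$ be the active group and $1_\ell(t)$ the indicator that group $\ell$ is active. Given a realization $(F,H,J)$ of $-D_0(s)/s$, set

$$\dot\psi_\ell=1_\ell\big(F\psi_\ell+H(u+\hat\chi_\ell-r_k)\big),\qquad\psi_\ell(0)=0,\qquad u=J\psi_{\ell(t)}.\tag{8}$$

The stored estimate $\hat\chi_\ell$ starts at zero. It changes only at the end $jT_s$ of a sampling interval spent in a mode $i$ of group $\ell$, when it becomes

$$\hat\chi_\ell=-B_i^\dagger W_i^{-1}\tilde x(jT_s^-).\tag{9}$$

Thus each estimate is formed with the model that produced it, before any re-initialization.

**Projection control law:** For a gain $\kappa>0$ and $U\triangleq4D/\gamma$, set

$$\begin{aligned}u&=\arg\min_{|v|\le U}\|\hat x-w+B_\sigma v/\kappa\|,\qquad q\triangleq\hat x-w+B_\sigma u/\kappa,\\ \dot w&=A_\sigma\hat x+B_\sigma r_k+q,\qquad w(0)=x_0.\end{aligned}\tag{10}$$

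The minimizer is unique and globally Lipschitz in $\hat x-w$, so solutions exist for all time.

*Remark 2.* While the constraint in (10) is inactive, $B_\sigma^\dagger q=0$. Between switches and resets, this gives $\dot u=-\kappa(u+\hat\eta_1-r_k)$, which is the law of [1] with $D_0=\kappa\mathbb I$. The difference is that (10) stores the accumulated mismatch in $\mathbb R^n$, so it remains meaningful when $B_\sigma$ changes.

### C. Stability and performance analysis

The first lemma holds for either law.

**Lemma 1.** *Under Assumption 1, $\|\tilde x\|_t\le\max\{\nu,\,2bT_s|\chi|_t\}$ for every switching signal.*

*Proof.* We have $\dot{\tilde x}=A_\sigma\tilde x+\hat\eta-B_\sigma\chi$. For $s\in[0,1)$, (6) and (7) give

$$\tilde x((j+s)T_s)=\big((1-s)\mathbb I-sR_{\sigma(jT_s)}\big)\tilde x(jT_s)+\int_{jT_s}^{(j+s)T_s}(A_\sigma\tilde x-B_\sigma\chi)\,dt'.$$

Let $Y$ be the supremum of $\|\tilde x\|$ over the part of this sampling interval in $[0,t]$. The right side has norm at most $(1-s)\|\tilde x(jT_s)\|+s(Y/2+bT_s|\chi|_t)$. Hence $Y\le\max\{\|\tilde x(jT_s)\|,2bT_s|\chi|_t\}$, and induction on $j$ finishes the proof. ∎

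#### 1. Stability of the reference system

The reference system is (1) and (8), with $\hat\chi_\ell$ replaced by the true value

$$\chi_{\rm ref}=(\omega-\mathbb I)u_{\rm ref}+\theta^\top x_{\rm ref}+d.$$

For $N=1$ it is the reference system of [1]. Stacking the plant and filter states gives

$$\dot X_{\rm ref}=\bar A(t)X_{\rm ref}+f_{\rm ref}(t),$$

where $f_{\rm ref}$ collects the terms in $d$ and $r_k$.

Call a forcing *active* if, at each time, its blocks for the inactive filters vanish. Both $f_{\rm ref}$ and every forcing of the form $\bar A(t)Z(t)$ are active. We say that the reference system has *gain $G$* if $\dot y=\bar Ay+f$, $y(0)=0$, implies $\|y\|_t\le G\|f\|_t$ for all active $f$ and all admissible uncertainties.

Applying this to $X_{\rm ref}-X_{\rm ref}(0)$ shows that finite gain makes $x_{\rm ref}$, $u_{\rm ref}$ and $\chi_{\rm ref}$ bounded. The exponential stability postulated through Assumption 4 of [1] implies finite gain. We now obtain finite gain by design. Define

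$$\Lambda\triangleq\frac N\kappa+\delta\min\Big\{1,\frac{n_\sigma}\kappa\Big\}.\tag{11}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that, from zero initial conditions,*

$$\dot y=A_\sigma y+B_\sigma\mu_0+f_0,\qquad\dot v_\ell=-\kappa1_\ell\mu_0,\qquad\mu_0=\omega v_{\ell(t)}+\xi.$$

*Then $|v_\ell|_t\le|\xi|_t/\gamma$ for each $\ell$, and $\|y\|_t\le C(\Lambda|\xi|_t+\|f_0\|_t)$.*

*Proof.* Write $-\kappa\omega=-(\kappa/h)\mathbb I+(\kappa/h)(\mathbb I-h\omega)$. By (3) and Gronwall's inequality, the transition matrix of $-\kappa\omega(t)$ has norm at most $e^{-\gamma\kappa(t-s)}$. Counting only the time during which group $\ell$ is active, we obtain $|v_\ell|_t\le|\xi|_t/\gamma$. Hence $|\mu_0|_t\le C|\xi|_t$.

In $y(t)=\int_0^t\Phi(t,s)(B_\sigma\mu_0+f_0)\,ds$, substitute

$$B_\sigma\mu_0=-\frac1\kappa\frac d{ds}\sum_\ell\bar B_\ell v_\ell+(B_\sigma-\bar B_{\ell(s)})\mu_0.$$

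Integration by parts, with $\partial_s\Phi=-\Phi A_\sigma$, bounds the contribution of the first term by $CN|\xi|_t/\kappa$.

The second term contributes at most $C\delta|\xi|_t$. Alternatively, on each $[t_i,t_{i+1})$ its matrix factor is constant and $\mu_0=-\dot v_{\ell(t_i)}/\kappa$. Integration by parts on these intervals bounds its contribution by

$$\frac{C\delta}\kappa|\xi|_t\Big(1+\sum_{t_i\le t}e^{-\alpha(t-t_i)}\Big)\le\frac{C\delta n_\sigma}\kappa|\xi|_t.$$

The forcing $f_0$ contributes at most $(M/\alpha)\|f_0\|_t$. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold. Take $D_0=\kappa\mathbb I$ with $\kappa\ge1$, realized by $(F,H,J)=(0,-\kappa\mathbb I,\mathbb I)$. There are $c,C$ such that, if $\Lambda\le c$, the reference system has gain $C\sqrt N$.*

*Proof.* Consider the forced system with plant block $y$, filter blocks $v_\ell$, and active forcing with blocks $f_x$ and $1_\ell f_\psi$. It has the form in Lemma 2, with

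$$\xi=\theta^\top y-f_\psi/\kappa,\qquad f_0=f_x+B_\sigma f_\psi/\kappa.$$

Thus $\|y\|_t\le C\Lambda D_\theta\|y\|_t+C\|f\|_t$. For small $\Lambda$, the first term on the right can be absorbed. Each of the $N+1$ blocks is then bounded by $C\|f\|_t$. ∎

*Remark 3.* Since $\{B_i\}$ is bounded, a finite partition exists for every $\delta>0$. Also, $\Lambda\le N/\kappa+\delta$. Choosing first $\delta$ and then $\kappa$ therefore gives one design, independent of $T_s$, for all switching signals that satisfy Assumption 2 with the given $M,\alpha$.

#### 2. Transient and steady-state performance

The next lemma shows that the stored estimates prevent estimation errors from accumulating over switches.

**Lemma 4.** *Under Assumptions 1 and 3, there are absolutely continuous signals $E_\ell$ with $E_\ell(0)=0$, and a signal $\zeta$, such that*

$$1_\ell(\hat\chi_\ell-\chi)=\dot E_\ell+1_\ell\zeta,\qquad|E_\ell|_t\le T_s|\chi|_t,\qquad|\zeta|_t\le CT_s|\chi|_t.$$

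*Proof.* On a sampling interval spent in mode $i$, the law (6) cancels the contribution of $\tilde x(jT_s)$ exactly, whatever its value. Hence

$$\tilde x((j+1)T_s^-)=-\int_0^{T_s}e^{A_i(T_s-s)}B_i\chi(jT_s+s)\,ds.\tag{12}$$

By (7) and $B_i^\dagger B_i=\mathbb I$, the value stored in (9) differs from the mean of $\chi$ on that interval by at most $CT_s$ times the supremum of $|\chi|$ there.

Suppose group $\ell$ is active on $[jT_s,(j+1)T_s)$. Let $\bar\chi$ be the mean of $\chi$ over the previous sampling interval on which that group was active, or zero if there is none. Define

$$E_\ell(t)=-\big((j+1)T_s-t\big)\bar\chi-\int_{jT_s}^t\chi\,ds,\qquad\zeta=\hat\chi_\ell-\bar\chi,$$

and hold $E_\ell$ constant while the group is inactive. At the end of an active interval, $E_\ell$ equals $-T_s$ times the mean over that interval. This is also its value at the start of the next active interval, so $E_\ell$ is continuous. The identity and both bounds follow directly. ∎

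**Theorem 1.** *Consider (1) with the controller (5), (6), (8), (9), under Assumptions 1–3 and with arbitrary re-initialization errors.*

*(i) Suppose the reference system has gain $G$, as it does for the design in Lemma 3. Let $\rho_\chi\triangleq\sup_t|\chi_{\rm ref}(t)|$. There are $T^\star,C_1>0$, depending only on $G$, $N$, $(F,H,J)$ and the data in Assumption 1, such that for $T_s\le T^\star$ and all $t\ge0$,*

$$\begin{aligned}\|\tilde x(t)\|&\le\max\{\nu,\,4b\rho_\chi T_s\},\\ \|x(t)-x_{\rm ref}(t)\|&\le C_1\rho_\chi T_s,\\ |u(t)-u_{\rm ref}(t)|&\le C_1\rho_\chi T_s.\end{aligned}$$

*In particular, $x$ and $u$ are bounded.*

*(ii) There are $c,C$ such that, for the design in Lemma 3 with $\Lambda\le c$ and $\kappa T_s\le c$,*

$$\|x(t)-x_{\rm id}(t)\|\le CD\Lambda,\qquad|u(t)|\le CD\qquad\forall t\ge0.$$

*Proof.* The closed loop is linear, so all signals are bounded on bounded intervals.

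(i) Let $X$ stack the actual plant and filter states, and let $H_\ell$ place $H$ in block $\ell$. Then

$$\dot X=\bar AX+f_{\rm ref}+\sum_\ell H_\ell1_\ell(\hat\chi_\ell-\chi).$$

Set $Z=\sum_\ell H_\ell E_\ell$ and $y=X-X_{\rm ref}-Z$. Lemma 4 gives

$$\dot y=\bar Ay+\bar AZ+H_{\ell(t)}\zeta,\qquad y(0)=0.$$

The forcing is active, so $\|X-X_{\rm ref}\|_t\le C_2T_s|\chi|_t$. The differences $u-u_{\rm ref}$ and $\chi-\chi_{\rm ref}$ are bounded linear functions of $X-X_{\rm ref}$. In particular,

$$|\chi|_t\le\rho_\chi+C_3T_s|\chi|_t.$$

Here $C_2$ and $C_3$ depend only on the listed quantities. For $C_3T_s\le1/2$ we obtain $|\chi|_t\le2\rho_\chi$. Together with Lemma 1, this proves all three bounds.

(ii) Set $v_\ell=\psi_\ell+\kappa E_\ell$. By (4), (8) and Lemma 4, the system in Lemma 2 holds with $y=e$ and

$$\mu_0=\mu+\zeta,\qquad f_0=-B_\sigma\zeta,\qquad\xi=\theta^\top x+d-r_k+\zeta-\kappa\omega E_{\ell(t)}.$$

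Since $\kappa\ge1$, we obtain

$$\begin{aligned}|u|_t&\le|\xi|_t/\gamma+\kappa T_s|\chi|_t,\\ |\chi|_t&\le C(|\xi|_t+D)+C\kappa T_s|\chi|_t,\\ \|e\|_t&\le C(\Lambda|\xi|_t+T_s|\chi|_t),\\ |\xi|_t&\le D+D_\theta\|e\|_t+C\kappa T_s|\chi|_t.\end{aligned}$$

For small $\kappa T_s$, the second line gives $|\chi|_t\le C(|\xi|_t+D)$. Since $T_s\le1/\kappa\le\Lambda$, the third gives $\|e\|_t\le C\Lambda(|\xi|_t+D)$. The fourth becomes

$$|\xi|_t\le D+C(\Lambda+\kappa T_s)(|\xi|_t+D).$$

For small $c$, this implies $|\xi|_t\le3D$, and both claims follow. ∎

With $N$ distinct input matrices, one may take $\delta=0$ and $\kappa$ proportional to $1/T_s$. The tracking error is then $O(NT_s)$ at every switching rate, once $NT_s$ is small. The next bound has no dependence on the number of modes and does not use Assumption 3.

**Theorem 2.** *Consider (1) with the controller (5), (6), (10), under Assumptions 1 and 2. Define*

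$$\varepsilon\triangleq T_s+\frac1\kappa+\frac\nu D,\qquad\Lambda_p\triangleq\min\{\varepsilon\sqrt{n_\sigma},\sqrt\varepsilon\}.$$

*There are $c,C$ such that, if $\Lambda_p\le c$, then for all $t\ge0$,*

$$\|\tilde x(t)\|\le\max\{\nu,CDT_s\},\qquad|u(t)|\le4D/\gamma,\qquad\|x(t)-x_{\rm id}(t)\|\le CD\Lambda_p.$$

*Here $n_\sigma$ need only count $t_0$ and the switches that change the range of $B_\sigma$.*

*Proof.* We first work on an interval $[0,t]$ on which $D_\theta\|e\|\le D$. There,

$$|\theta^\top x+d-r_k|\le2D,\qquad|\chi|+|\mu|\le CD,$$

and Lemma 1 gives the stated bound on $\tilde x$.

Define $z$ by $\dot z=-z+B_\sigma\mu$, $z(0)=0$. By (4),

$$\tfrac d{dt}(e-z)=A_\sigma(e-z)+(A_\sigma+\mathbb I)z.$$

Assumption 2 therefore gives $\|e\|_t\le C\|z\|_t$, so it suffices to bound $z$.

We next show that $q$ approximates $z$. Set $y=x-z-w$, which is continuous and vanishes at $t=0$. Equations (1) and (10) give

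$$q-z=\tilde x+y+B_\sigma u/\kappa,\qquad\dot y=-y-(A_\sigma+\mathbb I)\tilde x-B_\sigma u/\kappa.$$

Consequently,

$$\|q-z\|_t\le CD\varepsilon.\tag{13}$$

Let $p=B_\sigma^\top q$, and let $|\cdot|_*$ be the dual norm of $|\cdot|$. The optimality condition in (10) is $p^\top(v-u)\ge0$ for all $|v|\le U$. Thus $p^\top u=-U|p|_*$. By (3),

$$p^\top(\mathbb I-h\omega)u\ge-(1-\gamma h)U|p|_*.$$

Combining these relations gives $p^\top\omega u\le-\gamma U|p|_*=-4D|p|_*$, and hence $p^\top\mu\le-2D|p|_*$.

Let $\Pi=B_\sigma B_\sigma^\dagger$. Since $\Pi q=(B_\sigma^\dagger)^\top p$, we have $\|\Pi q\|\le C|p|_*$. Using (13), we conclude that

$$z^\top B_\sigma\mu\le-cD\|\Pi z\|+CD^2\varepsilon.\tag{14}$$

In particular, $\frac d{dt}\|z\|^2\le-2\|z\|^2+CD^2\varepsilon$, so $\|z\|_t\le CD\sqrt\varepsilon$.

For the other bound, relabel the $t_i$ to retain only $t_0$ and the instants at which $\Pi$ changes. On $[t_i,t_{i+1})$, the component $(\mathbb I-\Pi)z$ decays exactly at rate one. By (14), there is a level $\varrho=CD\varepsilon$ such that

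$$\tfrac d{dt}\|\Pi z\|^2\le-2\|\Pi z\|^2\qquad\text{whenever }\|\Pi z\|\ge\varrho.$$

Thus $\|\Pi z(s)\|^2\le\max\{e^{-2(s-t_i)}\|\Pi z(t_i)\|^2,\varrho^2\}$ on this interval. Adding the orthogonal component gives

$$\|z(s)\|^2\le e^{-2(s-t_i)}\|z(t_i)\|^2+\varrho^2.$$

Each switch therefore adds at most $\varrho^2$ to the *squared* norm. Since $z$ is continuous, iteration yields

$$\|z(s)\|^2\le\varrho^2\Big(1+\sum_{0<t_i\le s}e^{-2(s-t_i)}\Big)\le3n_\sigma\varrho^2.$$

We have shown that $\|e\|_t\le CD\Lambda_p$. For small $\Lambda_p$, this improves the hypothesis $D_\theta\|e\|_t\le D$ to $D_\theta\|e\|_t\le D/2$. Since $e$ is continuous and $e(0)=0$, the hypothesis holds for every $t$. ∎

## III. Limits of performance for sampled-data controllers

### A. A lower bound

A *sampled-data controller* is any deterministic rule that produces a locally integrable input, with $u(t)$ determined by $r$, the restriction of $\sigma$ to $[0,t]$, and the samples $x(jT_s)$ with $jT_s\le t$. It may be nonlinear, and its input need not be bounded.

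Fix $x_0$ and $r$, and let $\tau\in[T_s,1]$ be a multiple of $T_s$. Define

$$\mathcal E(T_s,\tau)\triangleq\inf_{\text{controllers}}\ \sup_{\sigma,\omega,\theta,d}\ \sup_{t\ge0}\|x(t)-x_{\rm id}(t)\|,$$

where $\sigma$ ranges over the signals with dwell time $\tau$ that satisfy Assumption 3.

For nonempty $S\subset[0,1]$, let $N_S(\delta)$ be the least size of a subset of $S$ that comes within distance $\delta$ of every point of $S$. Set

$$\Gamma_S(\tau)\triangleq\inf_{\delta>0}\Big(N_S(\delta)+\frac\delta\tau\Big).$$

Call a $C^2$ curve $B(s)$, $s\in[0,1]$, of full-column-rank matrices *nondegenerate* if

$$(\mathbb I-\Pi(s))B'(s)\ne0\quad\forall s,\qquad\Pi(s)\triangleq B(s)B(s)^\dagger.$$

This says that the range of $B(s)$ moves with nonzero speed.

**Theorem 3.** *Let Assumption 1 hold, and let $\Delta$ be a neighborhood of zero. Let $B(\cdot)$ be a nondegenerate curve, and suppose every $B(s)$ with $s\in S$ is the input matrix of some mode. Then*

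$$\mathcal E(T_s,\tau)\ge c_0T_s\Gamma_S(\tau),$$

*where $c_0>0$ depends only on the curve, $a$ and $\Delta$.*

*Proof.* Suppose a controller guarantees $\|e\|\le\rho<\infty$. Take $\omega=\mathbb I$ and $\theta=0$.

*Step 1: one stage.* Divide time into stages of length $\tau$. On each stage, select a mode with input matrix $B(s)$, $s\in S$. Set $d=0$ except on the last sampling interval of the stage, where $d=\pm d_0\in\Delta$. The two signs produce the same samples before the stage ends, and hence the same input throughout the stage.

Let $e_0$ be the error at the start of the stage, and let $e^\pm$ be the two possible errors at its end. By (4),

$$\|e^\pm-y^\pm\|\le a\rho\tau,\qquad y^\pm\triangleq y\pm T_sB(s)d_0,\qquad y\triangleq e_0+B(s)\int_{\rm stage}(u-r_k)\,dt.\tag{15}$$

Averaging over the two signs gives $\|y\|\le(1+a)\rho$.

The two trajectories differ only on the last sampling interval. Integrating their difference there gives

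$$(1+a)\rho\ge T_s\|B(s)d_0\|.\tag{16}$$

*Step 2: local geometry.* Given $s_0\in[0,1]$, choose $p_0$ and $\pm d_0\in\Delta$ with

$$p_0^\top(\mathbb I-\Pi(s_0))B'(s_0)d_0=-2,$$

and put $p(s)=(\mathbb I-\Pi(s))p_0$. Differentiating $p(s)^\top B(s)=0$ gives $p'(s_0)^\top B(s_0)d_0=2$.

By compactness, finitely many intervals, say $L$, cover $[0,1]$, and each has a pair $(p,d_0)$ such that

$$p(s)^\top B(s)=0,\qquad p'(s)^\top B(\bar s)d_0\ge1$$

for all $s,\bar s$ in the interval. Let $K$ bound $\|p\|$, $\|p'\|$ and $\|p''\|$ on all these intervals.

Set $\delta=2K(1+a)\rho\tau/T_s$. We claim that any points $s_1<\dots<s_P$ of $S$ in one such interval, with gaps $h_l\triangleq s_{l+1}-s_l\ge\delta$, satisfy

$$(P-3)T_s\le(3+a)K\rho.\tag{17}$$

Suppose otherwise. The vectors $g_l=(p(s_{l+1})-p(s_l))/h_l$ are averages of $p'$. Therefore

$$\|g_l\|\le K,\qquad g_l^\top B(s_j)d_0\ge1,\qquad\sum_{l=2}^{P-1}\|g_l-g_{l-1}\|\le K,$$

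where the last bound uses $\|g_l-g_{l-1}\|\le K(h_l+h_{l-1})/2$.

*Step 3: a potential.* Define

$$m_1=-K\rho-T_s,\qquad m_l=m_{l-1}+T_s-(1+a)\rho\|g_l-g_{l-1}\|\quad(2\le l\le P-1).$$

Since (17) fails, $m_{P-1}\ge(P-3)T_s-(2+a)K\rho>K\rho$. Define affine functions and their maximum by

$$f_1(v)=p(s_1)^\top v,\qquad f_{l+1}(v)=f_l(v)+h_l(g_l^\top v-m_l),\qquad V=\max_{1\le l\le P}f_l.$$

The gradient of $f_l$ is $p(s_l)$, so $V$ is $K$-Lipschitz. On the ball $\|v\|\le\rho$, we have $f_2>f_1$ and $f_{P-1}>f_P$. The maximum there is thus attained at an index $2\le l\le P-1$.

*Step 4: growth of the potential.* At the start of a stage, choose such an $l$ with $V(e_0)=f_l(e_0)$, and select $s=s_l$. Since $p(s_l)^\top B(s_l)=0$, we have $f_l(y^\pm)=V(e_0)$ whatever the controller does. Moreover,

$$\begin{aligned}&(g_l^\top y^+-m_l)+(m_{l-1}-g_{l-1}^\top y^-)\\&\qquad=(g_l-g_{l-1})^\top y+T_s(g_l+g_{l-1})^\top B(s_l)d_0-T_s+(1+a)\rho\|g_l-g_{l-1}\|\\&\qquad\ge T_s.\end{aligned}$$

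One of the two summands is at least $T_s/2$. Hence either $f_{l+1}(y^+)$ or $f_{l-1}(y^-)$ is at least $V(e_0)+\delta T_s/2$. For the corresponding sign, (15) gives

$$V(e^\pm)\ge V(e_0)+\delta T_s/2-Ka\rho\tau=V(e_0)+K\rho\tau.$$

Repeating this choice constructs admissible signals $\sigma$ and $d$ along which $V(e)$ is unbounded. This contradicts $\|e\|\le\rho$ and proves (17).

*Step 5: conclusion.* A maximal $\delta$-separated subset comes within $\delta$ of every point. Applying (17) in each of the $L$ intervals gives

$$\Gamma_S(\tau)\le N_S(\delta)+\frac\delta\tau\le3L+\big(L(3+a)+2(1+a)\big)\frac{K\rho}{T_s}.$$

By (16), $\rho/T_s$ is bounded below by a positive constant, so the term $3L$ can be absorbed into the last term. ∎

### B. Optimal order of the tracking error

We write $\asymp$ for equality up to positive factors independent of $T_s$ and $\tau$.

**Corollary 1.** *Let Assumption 1 hold, and let $\Delta$ be a neighborhood of zero. Suppose Assumption 2 holds for all switching signals with common $M,\alpha$. The following statements hold for all sufficiently small $T_s$ and all multiples $\tau\in[T_s,1]$ of $T_s$.*

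*(a) If $\{B_i\}$ is convex, then*

$$\mathcal E(T_s,\tau)\asymp\begin{cases}T_s,&\text{if all }B_i\text{ have the same range},\\T_s/\sqrt\tau,&\text{otherwise}.\end{cases}$$

*The projection law attains this order.*

*(b) If $\{B_i\}=\{B(s):s\in S\}$ for a nondegenerate curve, then*

$$\mathcal E(T_s,\tau)\asymp T_s\Gamma_S(\tau).$$

*The filter-bank law attains this order.*

*Proof.* (a) Apply Theorem 2 with $\kappa=1/T_s$ and $\nu=0$. We have $n_\sigma\le2/\tau$, and we may take $n_\sigma=1$ if the range is constant. Since $\Lambda_p\le\sqrt{2T_s}$, the smallness condition holds. This gives both upper bounds.

The lower bound of order $T_s$ is (16), whose proof uses only one mode. If two input matrices have different ranges, then $\Pi(s)$ is not constant on the segment joining them. Since

$$\Pi'=(\mathbb I-\Pi)B'B^\dagger+\big((\mathbb I-\Pi)B'B^\dagger\big)^\top,$$

some subsegment is a nondegenerate curve. Theorem 3 applies to it with $S=[0,1]$. There, $N_S(\delta)\ge1/(2\delta)$, so $\Gamma_S(\tau)\ge\sqrt{2/\tau}$.

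(b) The lower bound is Theorem 3. For the upper bound, choose $\delta$ with $N_S(\delta)+\delta/\tau\le2\Gamma_S(\tau)$, and group the modes according to a corresponding cover. The curve is Lipschitz, so the groups have radius $O(\delta)$. With $\kappa=c/T_s$, (11) gives $\Lambda=O(T_s\Gamma_S(\tau))$.

Since $N_S(\delta)\le1+1/\delta$ for every $\delta$, we have $\Gamma_S(\tau)\le3/\sqrt\tau$. Hence $\Lambda=O(\sqrt{T_s})$, and Theorem 1(ii) applies. ∎

*Remark 4.* If $S$ is a Cantor set with $N_S(\delta)$ of order $\delta^{-\beta}$, $0<\beta<1$, then $\mathcal E\asymp T_s\tau^{-\beta/(1+\beta)}$. When the model may change at every sample, this becomes $T_s^{1/(1+\beta)}$. Thus every exponent between $1/2$ and $1$ occurs.

## IV. Comparison with the single-filter controller

Let $n=2$, $m=1$, $\omega=1$ and $r=0$, and take two modes

$$A_\pm=-\mathbb I,\qquad B_\pm=\begin{bmatrix}\pm1\\1\end{bmatrix}.$$

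Let them alternate every $\tau$ time units, where $\tau$ is a multiple of $T_s$. Assumptions 1–3 hold, and the desired dynamics have a common quadratic Lyapunov function.

**Proposition 1.** *Apply the controller of [1] with any proper $D_0$, zero initial filter state, and any $T_s>0$. Let $\hat x(0)=x_0$, and let the predictor be either never reset or reset exactly at switches.*

*(a) Let $x_0=0$ and $\theta=0$. Let $d=1$ on the last sampling interval before each switch, and $d=0$ elsewhere. Then $u\equiv0$ and $\sup_t\|x-x_{\rm id}\|\ge T_s/\tau$.*

*(b) Let $\tau=T_s$, $d=0$, and $\theta^\top x=\pm2x_1$ in mode $\pm$. Then $u\equiv0$ and $x_1(t)=e^tx_1(0)$.*

*Proof.* By (12), $\tilde x(jT_s^-)$ is a multiple of the input vector used on the preceding sampling interval. It is zero if $\chi$ vanished on that interval. In both cases, it can therefore be nonzero only at a switch. Since $B_+^\top B_-=0$ and $W_\pm$ are scalar matrices, $\hat\eta_1=B_\sigma^\dagger\hat\eta$ vanishes identically. Hence $u\equiv0$.

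In (a), $\dot x_2=-x_2+d$, so

$$\lim_{i\to\infty}x_2(i\tau)=\frac{1-e^{-T_s}}{1-e^{-\tau}}\ge\frac{T_s}\tau.$$

In (b), $\dot x_1=-x_1+2x_1=x_1$. ∎

For small $T_s$, the filter bank with $N=2$ has tracking error $O(T_s)$ in both cases. If the whole segment between $B_-$ and $B_+$ is allowed, the projection law attains the optimal order $T_s/\sqrt\tau$. No tuning of the original law improves on $T_s/\tau$.

*Remark 5.* In case (a) with $\tau=T_s$ and fixed $D_0=\kappa>0$, we have $u_{\rm ref}\to-1$ while $u\equiv0$. The uniform bounds of Theorem 1(i) therefore fail for the original law, even though its reference system is stable. The explicit constants in [1, Theorem 1], with the Lyapunov jump factor matched to this dwell time, would give $O(\sqrt{T_s})$. They are thus not valid in this regime. No estimate from [1] is used in this paper.

## V. Conclusions

For switched linear plants with matched uncertainties, exponential stability of the desired dynamics suffices for transient $\mathcal L_1$ bounds, provided the filter accounts for changes in the input directions. Under synchronized switching, a filter bank gives state and input bounds that are uniform in the dwell time. A projection law gives a tracking bound without synchronization. Under the hypotheses of Corollary 1, these laws attain the optimal order for one-parameter and convex families, respectively.

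The optimal orders use a filter gain proportional to $1/T_s$, whereas Theorem 1(i) holds at fixed gain. Measurement noise, input delay and unmatched uncertainties are not treated. The lower bound allows discontinuous disturbances and excludes preview of the switching signal, and it remains open how the optimal order changes under a rate bound or with preview.
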